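# ON THE LIMITS OF ALMOST EVERYWHERE CONVERGENCE FOR NEAREST NEIGHBOR REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Consider the estimate $m_n(x)$ of $m(x)=E(Y\mid X=x)$ that gives probability weights $v_{k1},\dots,v_{kk}$ to the $k$ nearest neighbors of $x$ in an i.i.d. sample from $R^d\times R$. Let $d\ge2$, and let the norm be Euclidean, or any norm whose unit ball is not a polytope. We determine the weights for which $E|m_n(x)-m(x)|\to0$ at almost all $x$, for all distributions with $E|Y|<\infty$ and all sequences $k\to\infty$, $k/n\to0$. The largest weight must tend to 0, and the weights, averaged over about $\sqrt i$ ranks around rank $i$, must have nonincreasing majorants with bounded sums. For weights that discretize a fixed density, we also find the critical moment exponent of $Y$, for each given sequence $k$. On the real line the condition is not necessary. We exhibit weights that are almost everywhere consistent for every integrable $Y$ when $d=1$, yet diverge almost everywhere in the Euclidean plane for a noiseless $Y$ with all moments. On the line, these weights are globally $L_1$ consistent when $E|Y|\log^+|Y|<\infty$, but no smaller power of the logarithm suffices.

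*AMS subject classifications.* Primary 62G08; secondary 28A15, 42B25.

*Key words and phrases.* Regression function, nearest neighbor weights, universal pointwise consistency, maximal function.

## 1. Introduction

Suppose that $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d. in $R^d\times R$, that $E|Y|<\infty$, and that $X$ has law $\mu$. Fix a norm. Let $R_i$ be the index of the observation that is $i$th nearest to $x$, with ties going to the smaller index.

A *scheme* is a family of probability vectors $(v_{k1},\dots,v_{kk})$, one for each $k\ge1$. We put $v_{ki}=0$ for all other $i$. A sequence $k=k_n\in\{1,\dots,n\}$ is *admissible* if $k\to\infty$ and $k/n\to0$. The corresponding estimate of $m(x)=E(Y\mid X=x)$ is

$$m_n(x)=\sum_{i=1}^k v_{ki}Y_{R_i}.\tag{1.1}$$

For nonincreasing weights with $v_{k1}\to0$, Stone (1977) proved the global property

$$E|m_n(X)-m(X)|^p\to0\quad\text{for all }p\ge1\text{ and all laws with }E|Y|^p<\infty.\tag{1.2}$$

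Devroye (1981) dropped monotonicity, assumed that $\sup_k k\max_iv_{ki}<\infty$, and proved the pointwise property

$$E|m_n(x)-m(x)|^p\to0\ \text{ for almost all }x\,(\mu),\quad\text{for all }p\ge1\text{ and all laws with }E|Y|^p<\infty.\tag{1.3}$$

From this he deduced global convergence, at the price of a logarithmic factor in the moment condition.

Devroye (1982) gives necessary and sufficient conditions for pointwise convergence under additional assumptions. See Walk (2008) for strong convergence, Greblicki, Krzyżak and Pawlak (1984) for kernel estimates, Cesari and Colomboni (2021) and Györfi, Pestov, Walk and Weiss (2026) for metric spaces, and Biau and Devroye (2015) for a general account. We know of no earlier result that determines which shapes of weight vector are compatible with (1.3). That is our purpose here.

Put

$$\bar v_{kj}=j^{-1/2}\sum_{|i-j|\le\sqrt j}v_{ki},\qquad \Gamma_k=\sum_{l\ge1}\max_{j\ge l}\bar v_{kj}.$$

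We show that for $d\ge2$ and the Euclidean norm, *(1.3) holds for every admissible sequence if and only if*

$$\text{(i) }\max_iv_{ki}\to0\text{ as }k\to\infty,\qquad\text{(ii) }\sup_k\Gamma_k<\infty.\tag{1.4}$$

Since $\bar v_{kj}\le3\max_{i\ge j/4}v_{ki}$, we have

$$\Gamma_k\le12\sum_{l\ge1}\max_{i\ge l}v_{ki}.\tag{1.5}$$

Thus (1.4) covers the schemes of both Stone and Devroye.

More can be said when the scheme has a *profile*, that is, a probability density $\phi$ on $(0,1]$ with $v_{ki}=\int_{(i-1)/k}^{i/k}\phi$. Write $|D|$ for Lebesgue measure. Call $D$ *$\delta$-sparse* if it is a finite union of compact intervals in $(0,\infty)$ and $|D\cap(0,t]|\le\delta t$ for all $t>0$. Define

$$\Theta(\delta)=\sup\Big\{\int_D\phi:\ D\text{ is }\delta\text{-sparse}\Big\},\qquad \hat\phi(t)=\operatorname*{ess\,sup}_{s>t}\phi(s).\tag{1.6}$$

In the same spaces, and for each single admissible sequence, (1.3) is then equivalent to $\int\hat\phi<\infty$. When this fails, the rate of decrease of $\Theta$ determines the critical moment exponent of $Y$.

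The sufficiency of an integrable decreasing majorant is a classical principle for approximate identities (Stein, 1970, Chapter III). For Lebesgue measure such a majorant is not necessary (Zo, 1976). Our main contribution is the necessity. For one point $x$, it is easy to put large responses at the ranks that carry large weights. The difficulty is to make one set of small probability do this for most $x$. We reuse the same set at many scales, and the curvature of spheres allows each new point to meet it in a prescribed order.

The positive results need the following consequence of Besicovitch's covering theorem, which is valid for every norm on $R^d$ (Füredi and Loeb, 1994; see also Devroye, 1981, (2.6)).

**LEMMA 1.1.** *For $0\le f\in L^1(\mu)$, let $f^*(x)$ be the supremum of the $\mu$-averages of $f$ over the closed balls of positive mass centered at $x$. There is a constant $a$, depending only on $d$, such that $\mu\{f^*>\lambda\}\le(a/\lambda)\int f\,d\mu$ for all $\lambda>0$.*

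Section 2 contains the sufficient conditions and Section 3 the matching counterexamples. Section 4 shows that the real line behaves differently. Section 5 examines the logarithm in the passage from pointwise to global convergence.

## 2. Pointwise consistency

The dimension and the norm are arbitrary in this section.

**THEOREM 2.1.** *If (1.4) holds, then (1.3) holds for every admissible sequence.*

**THEOREM 2.2.** *Let the scheme have a profile with $\Theta(\delta)=O(\delta^{1/p})$ as $\delta\to0$, where $1\le p<\infty$, and let $k_n$ be admissible. Then $E|m_n(x)-m(x)|\to0$ for almost all $x\,(\mu)$ whenever*

$$\int_0^\infty P(|Y|>t)^{1/p}\,dt<\infty.\tag{2.1}$$

*If $p=1$, then (1.3) holds.*

**REMARK 2.1.** Condition (2.1) implies $E|Y|^p<\infty$. It is implied by $E|Y|^q<\infty$ for any $q>p$.

Let $\rho_x(u)$ be the least $r$ with $P(\|X-x\|\le r)\ge u$. Let $U_1\le\dots\le U_n$ be uniform order statistics, and denote the density of $U_i$ by

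$$b_i(u)=n\binom{n-1}{i-1}u^{i-1}(1-u)^{n-i}.$$

The vectors $(\|X_{R_i}-x\|)_i$ and $(\rho_x(U_i))_i$ have the same law. For $0\le f\in L^1(\mu)$, let $f_x(u)$ be the value of $E\{f(X)\mid\|X-x\|=r\}$ at $r=\rho_x(u)$. Set

$$F_i(x)=Ef(X_{R_i}),\qquad T_nf=\sum_iv_{ki}F_i,\qquad T^*f=\sup_{n\ge n_0}T_nf,$$

where $n_0$ is such that $k_n\le n/2$ for all $n\ge n_0$.

**LEMMA 2.1.** *We have $F_i(x)=\int_0^1f_xb_i$, and $\sum_{i\le l}F_i\le lf^*$ for $l\le n$. For $n\ge n_0$,*

$$T_nf\le5\sum_{j\le n}\bar v_{kj}F_j\le5\Gamma_kf^*.\tag{2.2}$$

**PROOF OF LEMMA 2.1.** The ranks are functions of the distances to $x$. Conditioning on these distances gives the first assertion.

When $u$ is the mass of an open or closed ball centered at $x$, $\int_0^uf_x$ is the integral of $f$ over that ball. Between such values it is linear in $u$. Hence $\int_0^uf_x\le uf^*(x)$ for all $u$. The function $\sum_{i\le l}b_i(u)=nP\{\mathrm{Bin}(n-1,u)<l\}$ is nonincreasing and has integral $l$. The second assertion follows.

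Now fix $i\le n/2$ and $u\in(0,1)$. Put $h=\lfloor\sqrt i/2\rfloor$ and

$$q_j=\frac{b_{j+1}(u)}{b_j(u)}=\frac{(n-j)u}{j(1-u)}.$$

For $0\le s\le h$, both $q_{i+s}/q_i$ and $q_i/q_{i-s}$ are at least $(1-s/i)^2\ge1-2s/i$. Moreover,

$$\prod_{s\le h}(1-2s/i)\ge1-h(h+1)/i\ge1/2.$$

Thus $b_j(u)\ge b_i(u)/2$ for $i\le j\le i+h$ if $q_i\ge1$, and for $i-h\le j\le i$ if $q_i<1$. Consequently

$$b_i\le4i^{-1/2}\sum_{|j-i|\le h}b_j\le5\sum_{j\le n:\ |i-j|\le\sqrt j}j^{-1/2}b_j,$$

where we used that $|j-i|\le h$ implies $i/2\le j\le3i/2$. This proves the first inequality in (2.2). For the second, replace $\bar v_{kj}$ by its least nonincreasing majorant and sum by parts. ∎

The next lemma is a version of the truncation argument in Devroye (1981).

**LEMMA 2.2.** *Assume (1.4)(i), and assume that $T^*f_j\to0$ in $\mu$-measure whenever $0\le f_j\le1$ and $\int f_j\,d\mu\to0$. Let $p\ge1$ and $E|Y|^p<\infty$, and put $g_t(x)=E\{(|Y|-t)_+^p\mid X=x\}$. If $T^*g_t\to0$ in $\mu$-measure as $t\to\infty$, then $E|m_n(x)-m(x)|^p\to0$ for almost all $x\,(\mu)$.*

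*In particular, (1.3) follows from (1.4)(i) and an inequality*

$$\mu\{T^*f>\lambda\}\le(C/\lambda)\int f\,d\mu,\qquad\text{all }\mu,\ 0\le f\in L^1(\mu),\ \lambda>0.\tag{2.3}$$

**PROOF OF LEMMA 2.2.** Let $Y'=\max(-t,\min(Y,t))$ and $Y''=Y-Y'$. Split $m$ and $m_n$ accordingly. A conditional variance computation gives

$$E|m_n'(x)-m'(x)|\le t(\max_iv_{ki})^{1/2}+T_n(|m'-m'(x)|)(x).$$

For $x$ in the support of $\mu$, $\rho_x(U_k)\to0$ in probability. Hence, for every continuous $g$ with $|g|\le t$, the limit superior of the last term is at most $T^*|m'-g|(x)+|m'(x)-g(x)|$. This bound tends to 0 in measure as $g\to m'$ in $L^1(\mu)$. Since $m_n'$ is bounded, it follows that $E|m_n'(x)-m'(x)|^p\to0$ almost everywhere.

By Jensen's inequality, $E|m_n''(x)|^p\le T^*g_t(x)$ for $n\ge n_0$, and $|m''(x)|^p\le g_t(x)$. Both bounds decrease to 0 almost everywhere as $t\to\infty$ through the integers. ∎

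**LEMMA 2.3.** *Let $\phi$ be a probability density on $(0,\infty)$, and define $\Theta$ and $\hat\phi$ by (1.6).*

(i) *We have $\Theta(\delta)\le\delta\int\hat\phi$ and $\liminf_{\delta\to0}\Theta(\delta)/\delta\ge\frac14\int\hat\phi$.*

(ii) *If $0\le G\le1$ and $\int_0^tG\le\delta t$ for $0<t\le1$, then $\int_0^1\phi G\le\Theta(\delta)$.*

**PROOF OF LEMMA 2.3.** The first inequality holds because $\hat\phi$ is nonincreasing and $\phi\le\hat\phi$ almost everywhere.

For $j\in Z$, let $s_j$ be the essential supremum of $\phi$ on $(2^j,2^{j+1})$. Then $\int\hat\phi\le\sum2^{j+1}s_j$. For finitely many $j$, choose a Lebesgue point $t_j\in(2^j,2^{j+1})$ of $\phi$, and center a closed interval of length $\delta2^{j-1}$ at $t_j$. For small $\delta$ the union $D$ of these intervals is $\delta$-sparse, and

$$\delta^{-1}\int_D\phi\to\sum2^{j-1}\phi(t_j)\qquad\text{as }\delta\to0.$$

Taking the supremum over all choices proves (i).

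For (ii), divide $(0,1]$ into $N$ equal cells. At the right end of each cell except the first, put a closed interval whose length is the integral of $G$ over that cell. The union $D_N$ satisfies $|D_N\cap(0,t]|\le\int_0^tG$, so it is $\delta$-sparse. We have $\int_{D_N}\psi\to\int_0^1\psi G$ for continuous $\psi$, and hence for all integrable $\psi$. ∎

**PROOF OF THEOREM 2.1.** Lemma 1.1 and (2.2) give (2.3). Apply Lemma 2.2. ∎

**PROOF OF THEOREM 2.2.** Condition (1.4)(i) holds because $\phi$ is integrable. If $p=1$, then $\int\hat\phi<\infty$ by Lemma 2.3(i). By (1.5), $\Gamma_k\le12\int\hat\phi$, and Theorem 2.1 applies.

Let $p>1$ and $0\le f\le1$. By Lemma 2.1, the function $G(t)=F_{\lceil kt\rceil}(x)$ satisfies $\int_0^tG\le tf^*(x)$. Lemma 2.3(ii) gives $T^*f\le C(f^*)^{1/p}$. By Lemma 1.1,

$$\int T^*f\,d\mu\le C\int_0^\infty\min\Big(1,\ ay^{-p}\int f\,d\mu\Big)dy=C'\Big(\int f\,d\mu\Big)^{1/p}.$$

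Apply this to $f(x)=P(|Y|>s\mid X=x)$ and integrate over $s>t$. For $g_t(x)=E\{(|Y|-t)_+\mid X=x\}$, we obtain

$$\int T^*g_t\,d\mu\le C'\int_t^\infty P(|Y|>s)^{1/p}ds\to0.$$

Lemma 2.2, with exponent 1, completes the proof. ∎

## 3. Pointwise divergence

Call a norm *curved* if there are a unit vector $e$ and a vector $\tau$ such that

$$\kappa(s)=\|e+s\tau\|-1\quad\text{is positive for }s>0\text{ and is }o(s)\text{ as }s\downarrow0.\tag{3.1}$$

**THEOREM 3.1.** *Let the norm be curved. Then (1.3) holds for every admissible sequence if and only if (1.4) holds. The same is true if only $p=1$ is required in (1.3).*

*If $\sup_k\Gamma_k=\infty$, there are a nondecreasing admissible sequence, a compactly supported $\mu$ and an integrable $Y=m(X)\ge0$ such that $\limsup_nEm_n(x)=\infty$ for almost all $x\,(\mu)$.*

**THEOREM 3.2.** *Let the norm be curved, let the scheme have a profile $\phi$, and let $k_n$ be any admissible sequence. Suppose that $1\le p<\infty$ and that $\Theta(\delta)\ne O(\delta^{1/p})$. Then there are a compactly supported $\mu$ and a response $Y=m(X)\ge0$ satisfying (2.1) such that, for almost all $x\,(\mu)$, $m_n(x)\to\infty$ in probability along a subsequence depending on $x$.*

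*In particular, for such a norm, scheme and sequence, (1.3) holds if and only if $\int\hat\phi<\infty$.*

**REMARK 3.1.** For $d\ge2$ and $1<q<\infty$, the $L_q$ norm is curved: take two coordinate vectors. In fact, every norm whose unit ball is not a polytope is curved. By a theorem of Klee (1959), such a ball has a central plane section that is not a polygon. The extreme points of this section accumulate from one side at some point $e$, and the tangent direction $\tau$ on that side satisfies (3.1). We do not decide necessity for polyhedral norms, such as $L_\infty$, when $d\ge2$.

**REMARK 3.2.** For a profile, let $p_0=\inf\{p\ge1:\Theta(\delta)=O(\delta^{1/p})\}$, with $\inf\emptyset=\infty$. For a curved norm, Theorems 2.2 and 3.2 show that $E|Y|^q<\infty$ guarantees convergence in probability at almost all $x$ if $q>p_0$, and does not if $1\le q<p_0$. For example, $\phi(t)=\alpha(1-t)^{\alpha-1}$ with $0<\alpha<1$ has $\Theta(\delta)=\delta^\alpha$ and $p_0=1/\alpha$.

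For the rest of this section the norm is curved. We work in the half-plane $\{\xi\tau-he:\xi\in R,\ h\ge0\}$ and call $h$ the *height*. A *configuration* is a finite set of atoms in this half-plane. Its atoms of height 0 are *marked*. A *copy* is obtained by a positive dilation about the origin followed by a translation along $\tau$, with masses unchanged. A subset of a finite set is *isolated* if its distance to the remaining points exceeds its diameter.

**LEMMA 3.1.** *Let $C$ be a configuration with both marked and unmarked atoms. Take a word of $N$ zeros and $N$ ones in which no initial segment has more ones than zeros. Then we can place $N$ copies of $C$ and a further point $o$ of positive height so that:*

(i) *each copy is isolated;*

(ii) *the $N$ unmarked parts (zeros) and the $N$ marked parts (ones) of the copies occupy disjoint intervals of distances from $o$, and spell the word when read in order of increasing distance.*

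**PROOF OF LEMMA 3.1.** Let the unmarked atoms have heights in $[h_1,h_2]$, where $h_1>0$. We first find numbers $c_j$ and $\lambda_j>0$, $1\le j\le N$, such that the intervals $[c_j-\lambda_jh_2,\,c_j-\lambda_jh_1]$ (zeros) and the points $c_j$ (ones) are disjoint and spell the word from left to right. This is done by induction on $N$. Delete an adjacent pair 01 and realize the shorter word. Then insert an interval and a point in the appropriate gap, using a small $\lambda_j$. After a common translation, all $c_j$ are positive.

On $[0,\infty)$ the function $\kappa$ is convex, strictly increasing and unbounded. Its Lipschitz constant on $[0,s]$ is at most $\kappa(2s)/s$, which tends to 0 with $s$. For $R>0$, define $a_j>0$ by $R\kappa(a_j/R)=c_j$. As $R\to\infty$ we have $a_j/R\to0$. The Lipschitz bound then shows that $a_j\to\infty$, and that $|a_j-a_i|\to\infty$ for $i\ne j$.

Take $o=-Re$ and the copies $a_j\tau+\lambda_jC$. For large $R$, (i) holds. The image of $\xi\tau-he$ in the $j$th copy lies at distance

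$$(R-\lambda_jh)\{1+\kappa(s)\},\qquad s=\frac{a_j+\lambda_j\xi}{R-\lambda_jh},$$

from $o$. Here $s>0$ for large $R$, and $s-a_j/R=O(1/R)$. The Lipschitz bound gives $R\kappa(s)\to c_j$. The distance therefore equals $R+c_j-\lambda_jh+o(1)$, which proves (ii). ∎

Define $\rho_x(t)$ for a finite measure as the least radius of a closed ball about $x$ with mass at least $t$. We say that $x$ *sees $A$ on $D$* if, for every $t\in D$, all points of the support at distance $\rho_x(t)$ from $x$ belong to $A$. For a probability measure, this implies that

$$\sum_iv_{ki}I_A(X_{R_i})\quad\text{is stochastically at least}\quad\sum_iv_{ki}I_D(U_i).\tag{3.2}$$

What an atom sees within a configuration is unchanged by dilations and translations. It is also unchanged when the configuration becomes an isolated part of a larger one.

**LEMMA 3.2.** *Let $D$ be $\delta$-sparse with $0<\delta\le1/20$, let $\mathcal U$ be a set of positive numbers with infimum 0, and let $\pi>0$. There is a configuration of mass $\pi$ with the following properties. Its marked atoms have mass at most $10\delta\pi$. It contains atoms, called observers, of total mass at least $\pi/2$, each of which sees the marked set on $uD\subset(0,\pi)$ for some $u\in\mathcal U$.*

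**PROOF OF LEMMA 3.2.** Sparseness is invariant under scaling. After rescaling $D$ and $\mathcal U$, we may assume that $D\subset[10\eta,1]$ with $0<\eta\le1/10$. Let $D$ consist of $q\ge1$ intervals. Let $L$ be the least integer with $(1-\eta)^L\le1/2$, and put $\theta_l=10\delta(1-\eta)^l$. Then $4\delta\le\theta_l\le1/2$ for $0\le l\le L$.

For any $M>0$ and every small enough $u$, some integer $N$ satisfies $3u\le M/N\le4u$. Working downwards, we can therefore choose integers $N_l$, masses $\pi_l$ and scales $u_l\in\mathcal U$ with

$$\pi_L=\frac{\pi}{N_{L+1}},\qquad \pi_{l-1}=\frac{(1-\eta)\pi_l}{N_l}\le\frac{\delta\eta u_l}{q},\qquad3u_l\le\pi_l\le4u_l\qquad(1\le l\le L).$$

Working upwards, we now build configurations $C_l$ of mass $\pi_l$ and marked mass $\theta_l\pi_l$. Let $C_0$ consist of one marked and one unmarked atom. Obtain $C_l$ by applying Lemma 3.1 to $N_l$ copies of $C_{l-1}$ and giving mass $\eta\pi_l$ to the new point $o$. It remains to choose the word so that $o$ sees the marked set on $u_lD$.

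Write $u=u_l$, $g=\pi_{l-1}$ and $\theta=\theta_{l-1}$. A zero has mass $(1-\theta)g$ and a one has mass $\theta g$. Start at position $t=\eta\pi_l\le4\eta u$. As long as $t<u$, write a one if $(t,t+g]$ meets $uD$ and a zero otherwise, and then advance $t$ by the mass of that letter. Each letter occupies the half-open interval of positions just traversed. By construction, every position in $uD$ is occupied by a one.

We check that the word can be completed as Lemma 3.1 requires. Suppose that a one ends at position $t$. Then $t\ge10\eta u-g\ge8\eta u$, so the letters written so far have total mass $t-\eta\pi_l\ge t/2$. All positions occupied by ones are within $g$ of $uD$. Their total length is thus at most

$$\delta t+2qg\le2\delta t\le\theta(t-\eta\pi_l).$$

If there are $a$ ones and $b$ zeros so far, this says that $a\theta g\le\theta\{a\theta+b(1-\theta)\}g$, that is, $a\le b$.

When the procedure stops, the letters written have mass at most $u+g$. The available zeros have mass $(1-\theta)(1-\eta)\pi_l\ge1.35u>u+g$, so they have not been exhausted. Complete the word with the remaining zeros, followed by the remaining ones.

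The observers of $C_l$ are $o$ and the observers of the copies of $C_{l-1}$, with none in $C_0$. The old observers keep their property because the copies are isolated. The observers carry a fraction $1-(1-\eta)^l$ of the mass of $C_l$. Finally, take $N_{L+1}$ isolated translates of $C_L$ along $\tau$. ∎

**LEMMA 3.3.** *For $r\ge1$, let $D_r$ be $\delta_r$-sparse with $0<\delta_r\le1/20$, and let $\mathcal U_r\subset(0,\infty)$ have infimum 0. There are a compactly supported probability measure $\mu$, Borel sets $A_r$ with $\mu(A_r)\le10\delta_r$, and finite sets $\mathcal V_r\subset\mathcal U_r$ with the following property. For almost all $x\,(\mu)$, there are infinitely many $r$ such that $x$ sees $A_r$ on $uD_r$ for some $u\in\mathcal V_r$.*

*The set $\mathcal U_r$ may be chosen after $\mathcal V_1,\dots,\mathcal V_{r-1}$ are known.*

**PROOF OF LEMMA 3.3.** We nest finite configurations, a standard device in counterexamples on the differentiation of measures (compare Preiss, 1983).

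Let $\mu_0$ be a unit atom and let $\epsilon_0=1$. To obtain $\mu_r$, replace each atom of $\mu_{r-1}$ by a configuration of equal mass, given by Lemma 3.2 for $D_r$ and $\mathcal U_r$. Shrink and translate this configuration so that it lies within $\epsilon_{r-1}/2$ of the old atom. Its marked atoms and observers keep their names. Let $\mathcal V_r$ be the set of scales used by the observers.

Next choose $0<\epsilon_r\le\epsilon_{r-1}/2$ so that any two distinct values of $\|z-z'\|$ differ by more than $4\epsilon_r$. Here $z$ and $z'$ range over the atoms of $\mu_r$, and $z=z'$ is allowed. In particular, the configurations inserted at the next stage will be isolated.

Let $Z_0$ be the initial atom. Choose $Z_r$, with probabilities proportional to mass, from the configuration that replaced $Z_{r-1}$. Then $Z_r$ has law $\mu_r$ and converges to a point $X$ with $\|X-Z_r\|\le\epsilon_r$. Let $\mu$ be the law of $X$. The closed $\epsilon_r$-balls about the atoms of $\mu_r$ are disjoint and cover the support of $\mu$. Let $A_r$ be the union of those about marked atoms. Then $\mu(A_r)\le10\delta_r$.

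Suppose that an observer $z$ of $\mu_r$ sees the marked set on $uD_r$, and that $\|x-z\|\le\epsilon_r$. Let $t\in uD_r$. The quantile $\rho_x(t)$ under $\mu$ differs from the quantile $\rho_z(t)$ under $\mu_r$ by at most $2\epsilon_r$. A support point $y$ of $\mu$ with $\|y-x\|=\rho_x(t)$ is within $\epsilon_r$ of an atom $z'$ of $\mu_r$, and

$$\big|\,\|z'-z\|-\rho_z(t)\big|\le4\epsilon_r.$$

The two numbers on the left are distances between atoms, so they are equal. Hence $z'$ is marked and $y\in A_r$. Thus $x$ sees $A_r$ on $uD_r$.

Given the past, $Z_r$ is an observer with probability at least $1/2$. This therefore happens infinitely often with probability 1. ∎

**PROOF OF THEOREM 3.1.** Sufficiency is Theorem 2.1. If (1.4)(i) fails, take $k_n=\lceil\sqrt n\rceil$ and let $Y$ be a symmetric random sign independent of $X$. Then $m=0$, while $E|m_n(x)|\ge\max_iv_{ki}$.

Suppose now that $\sup_k\Gamma_k=\infty$. Consider the densities

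$$\phi_k(t)=\sum_iv_{ki}\,\frac{t^{i-1}\exp(-t)}{(i-1)!},\qquad t>0.$$

By Stirling's formula, there is an absolute constant $c>0$ with $j^{i-1}\exp(-j)/(i-1)!\ge cj^{-1/2}$ whenever $i\ge1$ and $|i-j|\le\sqrt j$. Hence $\phi_k(j)\ge c\bar v_{kj}$, and so $\int\hat\phi_k\ge c\Gamma_k$. By Lemma 2.3(i), there are integers $k(1)<k(2)<\cdots$ and $\delta_r$-sparse sets $D_r$, with $\delta_r\le1/20$, such that $\int_{D_r}\phi_{k(r)}>4^r\delta_r$.

For fixed $i$, $nU_i$ converges in law to a gamma variable with shape $i$. Thus there is an integer $n_r\ge rk(r)$ such that

$$\sum_iv_{k(r)i}\,P(U_i\in n^{-1}D_r)\ge4^r\delta_r\qquad\text{for all }n\ge n_r.$$

Apply Lemma 3.3 with $\mathcal U_r=\{1/n:n\ge n_r\}$. At stage $r$, take $n_r$ larger than its predecessors and than every $n$ used at an earlier stage. Put $k_n=k(r)$ for $n_r\le n<n_{r+1}$, and $k_n=1$ for $n<n_1$. This sequence is nondecreasing and admissible.

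Let $Y=\sum_r2^{-r}\delta_r^{-1}I_{A_r}(X)$, so that $EY\le10$. If $x$ sees $A_r$ on $n^{-1}D_r$ with $1/n\in\mathcal V_r$, then $k_n=k(r)$, and (3.2) gives $Em_n(x)\ge2^r$. For almost all $x$ this occurs for infinitely many $r$. ∎

**PROOF OF THEOREM 3.2.** For every $t\in(0,1]$, $(n/k)U_{\lceil kt\rceil}\to t$ in probability. Hence, for any finite union $D$ of intervals,

$$S_n(D)=\sum_iv_{ki}I_{(k/n)D}(U_i)=\int_0^1\phi(t)\,I_D\big((n/k)U_{\lceil kt\rceil}\big)\,dt\ \to\ \int_D\phi\quad\text{in mean}.\tag{3.3}$$

Choose $\delta_r\le1/20$ and $\delta_r$-sparse sets $D_r$ with $\int_{D_r}\phi>4^r\delta_r^{1/p}$. Choose $n_r\ge r$ so that

$$P\{S_n(D_r)\ge4^r\delta_r^{1/p}\}\ge1-2^{-r}\qquad\text{for all }n\ge n_r.$$

Apply Lemma 3.3 with $\mathcal U_r=\{k_n/n:n\ge n_r\}$. Put $H_r=2^{-r}\delta_r^{-1/p}$ and $Y=\sup_rH_rI_{A_r}(X)$. Then

$$\int_0^\infty P(Y>t)^{1/p}dt\le\sum_rH_r(10\delta_r)^{1/p}\le10.$$

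By (3.2), for almost all $x$ there are infinitely many $r$ such that $P\{m_n(x)\ge2^r\}\ge1-2^{-r}$ for some $n\ge n_r$.

The final assertion follows from the case $p=1$, Lemma 2.3(i) and Theorem 2.2. ∎

## 4. The real line

Let $w_4\ge w_5\ge\cdots>0$ satisfy $\sum_{j\ge4}w_j/j=1$. Then

$$\phi=\sum_{j\ge4}w_j2^jI_{B_j},\qquad B_j=\big(2^{-j}(1-1/j),\,2^{-j}\big],\tag{4.1}$$

is a profile. It has $\int\hat\phi<\infty$ if and only if $\sum w_j<\infty$.

**THEOREM 4.1.** *Let the profile be (4.1), and let $k_n$ be admissible.*

(i) *If $d=1$, then (1.3) holds.*

(ii) *If $w_j=c/\log^2j$, where $c$ is the normalizing constant, and the norm is curved, then the divergence described in Theorem 3.2 occurs for a response $Y=m(X)$ with all moments finite.*

Part (i) adapts the Calderón–Zygmund decomposition and the integral of Marcinkiewicz (Stein, 1970, Chapter I) to the quantile scale.

**LEMMA 4.1.** *For $d=1$ and the profile (4.1), inequality (2.3) holds.*

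**PROOF OF LEMMA 4.1.** Let $Q$ be the quantile function of $\mu$. Put $g=f\circ Q$ on $(0,1)$ and $g=0$ elsewhere. Let $O$ be the union of the bounded open intervals on which the average of $g$ exceeds $\lambda$. The Hardy–Littlewood inequality gives $|O|\le(2/\lambda)\int f\,d\mu$. If the closure of an interval is not contained in $O$, then the average of $g$ over it is at most $\lambda$. This applies in particular to every component $J$ of $O$.

Fix $\xi\in(0,1)\setminus O$ and let $x=Q(\xi)$. There are nested intervals $I_u\ni\xi$ with

$$|I_u|=u,\qquad\int_{I_u}g=\int_0^uf_x.$$

To obtain them, take the inverse images under $Q$ of the balls centered at $x$. Across a sphere of positive mass, let both ends move linearly.

It follows that $f^*(x)\le\lambda$. Let $\ell(b)$ be the largest length of a component $J$ within distance $b$ of $\xi$, or 0 if there is none. The set $I_b\setminus I_a$ consists of at most two intervals. Each of them either lies in a component or has average at most $\lambda$. Hence

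$$\int_a^bf_x\le\lambda(b-a)+2\lambda\ell(b).\tag{4.2}$$

Put $w(s)=w_{\max(4,\lceil s\rceil)}$, so that $C_w=\int_1^\infty w(s)\,ds/s<\infty$. Let $O'$ be the union of the closed concentric triples of the components. For $\xi\notin O'$, define

$$\sigma_J=|J|/\mathrm{dist}(\xi,J),\qquad K(\xi)=\sum_J\sigma_J\,w(1/\sigma_J).$$

Termwise integration gives $\int_{R\setminus O'}K\le2C_w|O|$. Thus, outside a set of measure at most $(3+2C_w)|O|$, we have $\xi\notin O'$ and $K(\xi)\le1$. For such $\xi$ we claim that

$$\Lambda(u)=\sum_jw_j\frac{\ell(u2^{-j})}{u2^{-j}}\le3\qquad\text{for all }u>0.\tag{4.3}$$

The terms in which the fraction is at most $1/j$ sum to at most 1. In any other term, the component $J$ attaining $\ell(u2^{-j})$ has $\sigma_J>1/j$, so $w_j\le w(1/\sigma_J)$. The fractions belonging to one $J$ sum to at most $2\sigma_J$. Hence $\Lambda(u)\le1+2K(\xi)$, which proves (4.3).

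It remains to bound $T_nf(x)=\int\phi(t)F_{\lceil kt\rceil}(x)\,dt$ for such $\xi$ and $n\ge n_0$. The intervals $B_j$ with $k2^{-j}<1$ contribute at most $F_1(x)\le\lambda$. For the other $j$, put

$$\alpha_j=\lfloor k2^{-j}(1-1/j)\rfloor,\qquad\beta_j=\lceil k2^{-j}\rceil\le2k2^{-j}.$$

Let $V_1\le\dots\le V_{n-1}$ be the order statistics of $n-1$ uniform variables, and let $V_0=0$. Then $EV_i=i/n$ and $\sum_{\alpha<i\le\beta}b_i(u)=nP(V_\alpha\le u<V_\beta)$. By (4.2), the contribution of $B_j$ is at most

$$\frac{w_j2^j}{k}\,nE\int_{V_{\alpha_j}}^{V_{\beta_j}}f_x\le\lambda\frac{w_j2^j}{k}(\beta_j-\alpha_j)+2\lambda\frac{w_j2^j}{k}\,nE\ell(V_{\beta_j}).\tag{4.4}$$

Since $\beta_j-\alpha_j\le k2^{-j}/j+2$, the first terms on the right sum to at most $\lambda(1+4w_4)$.

Let $u=2k/n$. We have $EV_{\beta_j}^2\le2(\beta_j/n)^2\le2(u2^{-j})^2$, so $P(V_{\beta_j}>2^{s-1}u2^{-j})\le8\cdot4^{-s}$. Because $\ell$ is nondecreasing,

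$$E\ell(V_{\beta_j})\le8\sum_{s\ge0}4^{-s}\ell(2^su2^{-j}).$$

The second terms in (4.4) therefore sum to at most $32\lambda\sum_{s\ge0}2^{-s}\Lambda(2^su)\le192\lambda$.

We have shown that $T^*f(Q(\xi))\le(194+4w_4)\lambda$, except on a set of $\xi$ of measure at most $(3+2C_w)(2/\lambda)\int f\,d\mu$. This is (2.3). ∎

**PROOF OF THEOREM 4.1.** Part (i) follows from Lemmas 4.1 and 2.2.

For (ii), any finite union of the closures of the $B_j$, $j\ge N$, is $(4/N)$-sparse. Hence

$$\Theta(4/N)\ge\sum_{j\ge N}w_j/j\ge c/\log N,$$

and $\Theta(\delta)\ne O(\delta^{1/p})$ for every $p$. Repeat the proof of Theorem 3.2, taking $p=r$ at stage $r$. Then $H_r=2^{-r}\delta_r^{-1/r}$, and $EY^q\le10\sum_rH_r^q\delta_r<\infty$ for every $q\ge1$. ∎

## 5. Global consistency

Theorem 3.1 of Devroye (1981) passes from pointwise to global $L_1$ convergence under the condition $E|Y|\log^+|Y|<\infty$. For general schemes, the need for the logarithm depends on the dimension.

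**THEOREM 5.1.**

(i) *Let $d\ge2$ and let the norm be Euclidean. If a scheme satisfies (1.3) for every admissible sequence, then it satisfies (1.2) for every admissible sequence.*

(ii) *Let $d=1$, let $k_n$ be admissible, and take the profile (4.1) with $w_j=c/\log^2j$, for which (1.3) holds. Then $E|m_n(X)-m(X)|\to0$ whenever $E|Y|\log^+|Y|<\infty$. However, there is a distribution with $Y=m(X)\ge0$ such that*

$$E\,\frac{Y\log(Y+16)}{\{\log\log(Y+16)\}^3}<\infty\qquad\text{and}\qquad\limsup_nE|m_n(X)-m(X)|=\infty.\tag{5.1}$$

**PROOF OF THEOREM 5.1.** (i) By our Theorem 3.1, (1.4) holds. Stone's lemma states that $\int\sum_{i\le l}F_i\,d\mu\le\gamma_d\,l\int f\,d\mu$, where $\gamma_d$ depends only on $d$ (Stone, 1977; Devroye, Györfi and Lugosi, 1996, Lemma 5.3). The first inequality in (2.2) and summation by parts give

$$\int T_nf\,d\mu\le5\gamma_d\Gamma_k\int f\,d\mu.$$

Truncate $Y$ as in Lemma 2.2. The bounded part is handled by (1.3) and dominated convergence. The remainder is handled by the last inequality with $f=g_t$.

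(ii) The sublinear operator $T^*$ satisfies (2.3) and does not increase the supremum norm. Splitting $f$ at level $\lambda/2$, as in Lemma 3.1 of Devroye (1981), gives

$$\mu\{T^*f>\lambda\}\le(2C/\lambda)\int_{f>\lambda/2}f\,d\mu.$$

Integration over $\lambda>1$ shows that $T^*f\in L^1(\mu)$ whenever $f\log^+f\in L^1(\mu)$. By Jensen's inequality this applies to $f(x)=E(|Y|\mid X=x)$. Since $E|m_n(x)-m(x)|\le T^*f(x)+f(x)$ for $n\ge n_0$, dominated convergence proves the first assertion.

For the second, given $N\ge4$ and $u=k_n/n$, define a cluster as follows. Put a marked atom of mass $\beta=u2^{-N}/N$ at 0. Put atoms at $3^{-j}$, $4\le j\le N$, so that those at $3^{-j},\dots,3^{-N}$ have total mass $s_j=u2^{-j}(1-1/j)$.

The atom at $3^{-j}$ has mass at least $u2^{-j}/4$. It sees the marked atom on $(s_j,s_j+\beta]\subset uB_j$. The interval $u^{-1}(s_j,s_j+\beta]$ does not depend on $n$. Suppose that the cluster is isolated in $\mu$. By (3.2) and (3.3), for all $n$ beyond a bound independent of the rest of $\mu$, the estimate at $3^{-j}$ gives expected weight at least $w_j2^j\beta/(2u)$ to the marked atom. If $A$ contains that atom, then

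$$\int_{\text{cluster}}T_nI_A\,d\mu\ge\beta W_N/8,\qquad W_N=\sum_{j=4}^Nw_j\ge\frac{c(N-3)}{\log^2N}.\tag{5.2}$$

For $r\ge1$, take $N=N_r=3+\lceil\exp(r^3)\rceil$. Choose $n=n_r\ge r$ so large that (5.2) holds and $u\le2^{-r-1}$. A cluster has mass at most $u$, so we can take finitely many translates of it with total mass in $[2^{-r-1},2^{-r}]$. Place all these clusters, for all $r$, at distinct positive multiples of 3. Put the remaining probability at the origin.

Let $A_r$ be the set of marked atoms of stage $r$. Then $\mu(A_r)\ge2^{-r-1-N_r}/N_r$. Set

$$Y=H_r=\frac{r}{\mu(A_r)W_{N_r}}\quad\text{when }X\in A_r,$$

and $Y=0$ otherwise. By (5.2), $Em_{n_r}(X)\ge r/8$. On the other hand, $\log(H_r+16)=O(N_r)$. The first expectation in (5.1) is therefore at most a constant times

$$\sum_r\frac{r}{W_{N_r}}\cdot\frac{N_r}{\log^3N_r}\le C\sum_r\frac{r}{\log N_r}<\infty.$$

In particular $EY<\infty$, and (5.1) follows. ∎
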